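# Threshold Loss of Fault Erasure Belief Propagation Decoders: A Two-Thirds Law with a Logarithmic Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fault erasure belief propagation (BP) decoder of Mori and Wadayama stores each ternary message in two flip-flops, each of which is flipped with probability $\alpha$. We determine how its density evolution threshold approaches the fault-free threshold as $\alpha\to0$. For every regular LDPC ensemble with both degrees at least three, the loss is $(K+o(1))(\alpha\ln(1/\alpha))^{2/3}$ with an explicit constant $K$. No symmetric ternary decoder with memoryless nodes has a loss of smaller order, even with randomized and iteration-dependent rules. We find the best constant in this class and attain it by changing the variable node rule once. For the $(3,6)$ ensemble the two constants are about $2.30$ and $0.63$. We also show that the original decoder has a stable failing fixed point on both sides of its threshold. Finally, we find the optimal order of the loss over all symmetric encodings of a message in $n$ flip-flops.

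## I. Introduction

A decoder made of unreliable components has to cope with its own faults as well as with the channel. For an erasure decoder the two kinds of noise differ in nature. The channel never delivers a wrong bit, but a fault in a message register can turn an erasure into one.

Varshney [2] extended density evolution (DE) to faulty decoders of low-density parity-check (LDPC) codes. Kameni Ngassa et al. [3] and Dupraz et al. [4] defined and computed thresholds for noisy finite-alphabet decoders. Chang, Chatterjee and Varshney [5] treated erasure decoding with faults that only erase messages. Their DE is a monotone scalar recursion, and their computed threshold initially falls linearly with the fault probability.

Mori and Wadayama [1] introduced the model studied here, in which faults also create wrong messages. They observed a jump in the asymptotic error probability and attributed it to a bifurcation. For the $(3,6)$ ensemble, a fault probability of only $10^{-3}$ moves the threshold from $0.42944$ to $0.36207$. They also found numerically that longer message encodings recover much of this loss.

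The goal of this paper is to find the law behind the loss, and to decide how much of it can be avoided by changing the node rules or the encoding. We work with DE for a fixed regular ensemble with degrees $d_v,d_c\ge3$, in the limit of small fault probability. The results are as follows.

- For the decoder of [1], the loss is asymptotic to an explicit multiple of $(\alpha\ln(1/\alpha))^{2/3}$ (Theorem 1).
- The same law, with a smaller explicit constant, gives the optimum over all symmetric ternary decoders with memoryless nodes (Theorem 2).
- The decoder of [1] already has a stable failing fixed point below its threshold (Theorem 3).
- For the $n$-bit encoding of [1], the asymptotically best decision parameter is $k=\lceil n/5\rceil$, and the loss has exponent $n/5+O(1)$ in $\alpha$. The best symmetric encoding has exponent $4n/15+O(1)$ (Theorem 4).

To our knowledge, neither the asymptotic law nor the matching converse was known. Several ingredients are standard. The symmetry conditions and the use of degradation come from Richardson and Urbanke [6]. Ternary voting rules, including iteration-dependent ones, appear in [6]–[8]. The slow passage of an orbit near a saddle-node point is classical; see [11]. In related settings, Jain et al. [9] proved a converse for noisy message passing in reconstruction on trees, and Roth et al. [10] optimized data representations for unreliable memories.

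## II. Fault decoders with ternary messages

### A. Fault model

The channel is a binary erasure channel with erasure probability $\epsilon$. Put $d=d_v-1\ge2$ and $m=d_c-1\ge2$. We write $+1,-1,0$ for the messages called $0,1,e$ in [1], and assume that all transmitted symbols are $+1$.

Every value read by a node, including the received symbol, passes through an independent copy of a symmetric ternary channel $Q$ with

$$
Q(0|\pm1)=p,\qquad Q(\pm1|0)=s,\qquad Q(\mp1|\pm1)=t .
$$

The two-bit encoding of [1] gives $p=2\alpha(1-\alpha)$, $s=\alpha(1-\alpha)$ and $t=\alpha^2$. We assume $s+t>0$ and let $p,s,t$ tend to zero at arbitrary relative rates. The notation $A\asymp B$ means $A=O(B)$ and $B=O(A)$.

A message law with erasure probability $x$ and wrong-sign probability $w$ is described by $(E,w)$, where

$$E=x+2w .$$

Its mean is $1-E$.

### B. Node operations

A *ternary decoder* specifies three maps with values in $\{+1,-1,0\}$ for each iteration:

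- a check rule, applied to $m$ incoming messages;
- a variable rule, applied to the received symbol and $d$ incoming messages;
- a decision rule, applied to the received symbol and all $d_v$ incoming messages.

The maps may be randomized, and they may depend on $\epsilon$, $Q$ and the iteration. They use no other inputs. They must be symmetric in law: negating one input of a check rule, or all inputs of a variable or decision rule, negates the output. The initial check messages are $0$.

As usual in DE, the inputs of a node are independent. Let $(E_i,w_i)$ be the law of the variable-to-check message in iteration $i$. Let $\gamma_i$ be the probability that the subsequent decision differs from $+1$.

The standard check rule outputs the product of its inputs. We use two particular variable rules.

- **Rule U (unanimity).** Output the common value of the nonzero inputs. Output $0$ if there are none or if they disagree.
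- **Rule T (trust the channel).** Output the received symbol, as read, if it is nonzero. Otherwise output the sign of the sum of the incoming messages.

The decoder of [1] uses the product rule and rule U, and it also makes decisions by unanimity. We call it the *unanimity decoder*.

### C. Degradation

Write $P\preceq P'$ if the law $P'$ is obtained from $P$ through a symmetric ternary channel. For a law $P$, let $\mu$ be its mean and $\nu$ its probability of being nonzero.

**Lemma 1.**

1. $P\preceq P'$ if and only if $\mu'=c\mu$ and $\nu'\ge|c|\nu$ for some $c\in[-1,1]$.
2. Let $P\preceq P'$ and $\epsilon\le\epsilon'$. Every law produced from $(P',\epsilon')$ by one iteration of a ternary decoder can be produced from $(P,\epsilon)$ by the product rule and a suitable variable rule.

*Proof.* A symmetric channel maps $(\mu,\nu)$ to $(c\mu,\ c'\nu+c''(1-\nu))$. Its parameters are arbitrary subject to $|c|\le c'\le1$ and $0\le c''\le1$. This proves part 1.

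The channel $Q$ maps $(\mu,\nu)$ to $((1-p-2t)\mu,\ (1-p-2s)\nu+2s)$. It therefore preserves $\preceq$, with the same $c$. Hence the degradation from $QP$ to $QP'$ can be absorbed into the check rule.

If an input of a symmetric check rule is zero, its output is sign-symmetric. Otherwise its output is distributed as the product of the inputs times the output on $(1,\dots,1)$. So its output law is degraded from that of the product rule. This remains true after $Q$. We absorb this degradation, and that of the received symbol, into the variable rule. ∎

In particular, $(E,w)\preceq(E,w')$ for $w\le w'$. Also, every law is degraded from the pure erasure law with erasure probability $1-|\mu|$.

## III. Density evolution equations

### A. The erasure recursion

If $s=t=0$, there are no wrong messages, and the DE of either rule is $x\mapsto f(x)$, where

$$
f(x)=\bigl(p+(1-p)\epsilon\bigr)Y(x)^d,\qquad Y(x)=1-(1-p)^{m+1}(1-x)^m .
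$$

For general $s,t$, one iteration of any ternary decoder, applied to a law with $E\le1$, satisfies

$$
|1-E^+|\le1-f(E),\qquad \gamma\ge\tfrac12\,\epsilon\,Y(E)^{d_v}. \tag{1}
$$

Here $+$ marks the output law, and $\gamma$ is the error probability of the decision. To see this, note that the check messages, as read, have absolute mean at most $1-Y(E)$. The received symbol, as read, has mean at most $(1-p)(1-\epsilon)$. Regard these inputs as degraded versions of pure erasure messages. When all the latter are erased, the output has mean zero, and (1) follows.

For $p=0$, the logarithmic derivative of $x/Y(x)^d$ is

$$
\frac1x\left(1-\frac{dm}{\sum_{j=0}^{m-1}(1-x)^{-j}}\right).
$$

The bracket increases from $1-d$ to $1$ with positive derivative. So $x/Y(x)^d$ has a unique, nondegenerate minimum at some $x_*\in(0,1)$. Its value $\epsilon_*<1$ is the fault-free BP threshold.

Put $y_*=1-(1-x_*)^m$. At $(\epsilon,p)=(\epsilon_*,0)$ we have

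$$
f(x_*)=\epsilon_*y_*^d=x_*,\qquad f'(x_*)=1,\qquad f''(x_*)=-2a<0 . \tag{2}
$$

The results involve the constants

$$
a=\frac12\left(\frac{m-1}{1-x_*}-\frac{d-1}{d\,x_*}\right),\qquad
\beta=(1-\epsilon_*)y_*^d+\frac{m+1}{m}(1-x_*),
$$

$$
C_U=\frac{y_*}{x_*}-1,\qquad C_T=(d-1)\frac{1-y_*}{y_*},
$$

and the fault parameters

$$
b=(d_v+1)x_*\,s+\beta\,t,\qquad \ell=\ln(1/b).
$$

Note that $b\asymp s+t$.

For $(\epsilon,p)$ near $(\epsilon_*,0)$, the function $E-f(E)$ has a unique local minimizer $\bar E$ near $x_*$. Define

$$
u=E-\bar E,\qquad v(u)=E-f(E),\qquad \Delta=v(0).
$$

Thus $v$ is the progress made by the erasure recursion in one step. It is convex near $0$. When $\Delta>0$,

$$
\frac{v(u)}{\Delta+au^2},\quad \frac{v'(u)}{2au}\;=\;1+O(|u|+|\epsilon-\epsilon_*|+p). \tag{3}
$$

Let $\epsilon_p$ be the value of $\epsilon$ at which $\Delta=0$. At the point (2), $\partial_\epsilon f=y_*^d$ and $\partial_pf=\beta$. The implicit function theorem gives, as $(\epsilon,p)\to(\epsilon_*,0)$,

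$$
\epsilon_p=\epsilon_*-\beta y_*^{-d}p+O(p^2),\qquad
\Delta=(y_*^d+o(1))(\epsilon_p-\epsilon). \tag{4}
$$

### B. Expansion near the critical point

The channel $Q$ acts on erasure and wrong-sign probabilities by

$$
(x,w)\mapsto\bigl(p+(1-p-2s)x,\ (1-p-2t)w+sx+t(1-x)\bigr). \tag{5}
$$

The product rule acts by

$$
(x,w)\mapsto\Bigl(1-(1-x)^m,\ \tfrac12\bigl[(1-x)^m-(1-x-2w)^m\bigr]\Bigr). \tag{6}
$$

Let $(y,z)$ be the result of applying (5), (6), (5) to $(x,w)$. Let $(r,\tilde r)$ be the image of $(\epsilon,0)$ under (5). These pairs describe the inputs of a variable node. Put

$$
S_0=ry^d,\qquad S_1=\tilde r y^d+d\,r\,y^{d-1}z,\qquad
S_2=d(d-1)\,r\,y^{d-2}z(1-y-z).
$$

Here $S_0$ is the probability that all inputs vanish, and $S_1$ is the probability that exactly one is nonzero and it is wrong. The quantity $S_2$ is the probability that the only nonzero inputs are two check messages of opposite sign.

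For the converse we also need the *comparison map*

$$
(E,w)\mapsto(\hat E,\hat w)=(S_0+2S_1+S_2,\ S_1).
$$

It need not be the DE map of any rule.

**Lemma 2.** Let $\xi=|E-x_*|+w+|\epsilon-\epsilon_*|+p+b$ be small. Rule U, rule T and the comparison map satisfy

$$
\begin{aligned}
E^+&=f(E)+(C+O(\xi))\,w+O(b),\\
w^+&=f'(E)\,w+(\kappa+O(\xi))\,b+O(w^2),
\end{aligned} \tag{7}
$$

with $(C,\kappa)=(C_U,1)$, $(C_T,\kappa_T)$ and $(C_T,1)$, respectively. Here $1\le\kappa_T=O(1)$ and $0<C_T<C_U$. The Jacobian with respect to $(E,w)$ is

$$
\begin{pmatrix}
f'(E)+O(w+b)&C+O(\xi)\\
f''(E)w+O(w^2+b)&f'(E)+O(w+b)
\end{pmatrix}. \tag{8}
$$

*Proof.* By (5) and (6), $y=Y(x)+O(b)$ and $z=Y'(x)w+O(w^2+b)$. Two or more inputs are wrong with probability $O((w+b)^2)$. Hence rule U gives

$$
x^+=S_0+dz(1-ry^{d-1})+O(w^2+b),\qquad w^+=S_1+O((w+b)^2),
$$

and rule T gives

$$
x^+=S_0+S_2+O((w+b)^2),\qquad w^+=S_1+\tilde r(1-y^d)+O((w+b)^2).
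$$

Since $x=E-2w$, we have $S_0=f(E)-2f'(E)w+O(w^2+b)$. When $s=t=0$, we have $S_1=f'(E)w+O(w^2)$. At the point (2) with $w=0$, the part of $S_1$ linear in $(s,t)$ is

$$
y_*^d\bigl(s\epsilon_*+t(1-\epsilon_*)\bigr)+\bigl(sx_*+t(1-x_*)\bigr)
+d\epsilon_*y_*^{d-1}\bigl(sy_*+t(1-y_*)\bigr)=b .
$$

This gives the second line of (7).

In $E^+=x^+ +2w^+$ the terms $\pm2f'(E)w$ cancel. At the point (2), the remaining coefficient of $w$ for rule U is

$$dY'(x_*)(1-\epsilon_*y_*^{d-1})=C_U .$$

For the other two maps it is

$$d(d-1)\epsilon_*y_*^{d-2}(1-y_*)Y'(x_*)=C_T .$$

The second coefficient counts a proper subset of the conflicts counted by the first, so $C_T<C_U$.

Finally, all three maps are polynomial. The computation shows that

$$
E^+=f(E)+wA_1+sA_2+tA_3,\qquad w^+=f'(E)w+w^2B_1+sB_2+tB_3 \tag{9}
$$

for polynomials $A_j,B_j$, where $A_1=C$ at $\xi=0$. Differentiation gives (8). ∎

The useful quantity is the ratio $R=w/v(u)$ of wrong messages to progress.

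**Lemma 3.** In the setting of Lemma 2, suppose that $b\le\Delta$ and $R\le3/C_T$. Then

$$
u^+=u-v\,\bigl(1-CR+O(\xi+b/\Delta)\bigr), \tag{10}
$$

$$
R^+=R+(\kappa+O(\xi))\frac bv-(C+O(\xi))\,v'R^2+O(vR), \tag{11}
$$

where $v$ and $v'$ are evaluated at $u$.

*Proof.* Equation (10) restates the first line of (7). Taylor's formula and that same line give $v(u^+)=vN$, where

$$
N=1-v'+(C+O(\xi))v'R+O(|v'|b/v+v)=1+O(\xi).
$$

Since $f'=1-v'$, the second line of (7) gives

$$w^+/v=(1-v')R+(\kappa+O(\xi))b/v+O(vR^2).$$

Substitute these into $R^+-R=(w^+/v-RN)/N$. ∎

### C. Arbitrary variable rules

A rule can suppress wrong messages by distrusting a lone nonzero input. The next lemma bounds what it gains and what it pays.

**Lemma 4.** There is $c_1>0$ with the following property. For small $\xi$, the product rule followed by any symmetric variable rule satisfies, for some $\theta\in[0,1]$,

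$$
E^+\ge\hat E+c_1\theta,\qquad w^+\ge(1-\theta)\hat w .
$$

*Proof.* The number $E^+$ is the expectation of the nonnegative variable $1-(\text{output})$. Each input pattern counted by $S_0$ or $S_2$ has the same probability as its negative. By symmetry, these patterns contribute exactly $S_0+S_2$.

Let $\pi_j^\pm$ be the probability that input $j$ equals $\pm1$ and all other inputs vanish. Then $\sum_j\pi_j^-=S_1$, and $\pi_j^+-\pi_j^-\ge c_1>0$ for small $\xi$. Let $\theta_j$ be the probability that the rule does not copy this lone input. Its mean output $g_j$ on the positive pattern is at most $1-\theta_j$. The two patterns contribute

$$
\pi_j^+(1-g_j)+\pi_j^-(1+g_j)\ge2\pi_j^-+c_1\theta_j
$$

to $E^+$, and at least $(1-\theta_j)\pi_j^-$ to $w^+$. Take $\theta=\max_j\theta_j$. ∎

## IV. Fault BP threshold

### A. Main results

Define

$$
\Lambda(C)=\frac1{y_*^d}\left(\frac{\pi C}{3\sqrt a}\;b\ln\frac1b\right)^{2/3}.
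$$

In the next two theorems, $d_v,d_c\ge3$ and $\eta\in(0,1)$ are fixed, $s+t>0$, and $p+s+t$ is sufficiently small.

**Theorem 1.** The unanimity decoder has the following properties.

- (a) If $\epsilon\le\epsilon_p-(1+\eta)\Lambda(C_U)$, then $\gamma_i$ converges to a limit that is $O(p+s+t)$.
- (b) If $\epsilon\ge\epsilon_p-(1-\eta)\Lambda(C_U)$, then $\gamma_i\ge x_*y_*/3$ for all $i$.

**Theorem 2.**

- (a) If $\epsilon\le\epsilon_p-(1+\eta)\Lambda(C_T)$, the conclusion of Theorem 1(a) holds for a decoder that starts as the unanimity decoder and switches at most once, to rule T.
- (b) If $\epsilon\ge\epsilon_p-(1-\eta)\Lambda(C_T)$, every ternary decoder has $\gamma_i\ge x_*y_*/3$ for all $i$.

Define the threshold as the supremum of those $\epsilon$ for which some $\gamma_i$ is below $x_*y_*/3$. The *loss* is $\epsilon_*$ minus the threshold. By (4), the theorems give

$$
\text{loss}=(1+o(1))\bigl(\beta y_*^{-d}p+\Lambda(C)\bigr), \tag{12}
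$$

with $C=C_U$ for the unanimity decoder and $C=C_T$ for the optimum over ternary decoders.

For the $(3,6)$ ensemble, $x_*\approx0.26057$, $y_*\approx0.77895$, $a\approx1.745$, $C_U\approx1.989$ and $C_T\approx0.284$. With the two-bit encoding, the two losses are asymptotic to $K(\alpha\ln(1/\alpha))^{2/3}$ with $K\approx2.30$ and $K\approx0.63$.

We first describe the mechanism. Put

$$
h=\sqrt{\Delta/a},\qquad
R_*=b\int_{-\infty}^{\infty}\frac{du}{(\Delta+au^2)^2}=\frac{\pi b}{2\sqrt a\,\Delta^{3/2}} .
$$

While the orbit crosses the bottleneck $|u|=O(h)$, the term $b/v$ in (11) raises $R$ to about $R_*$. Afterwards $v'<0$, and the quadratic term lowers $1/R$ by about $C$ for each unit increase of $\ln v$. By (10), progress stops if $R$ reaches $1/C$. Since $v$ has to grow from $\Delta$ to a constant, success should require $CR_*\ln(1/\Delta)<1$.

The next two subsections prove this criterion. To translate it, note that by (4), if $\epsilon=\epsilon_p-\lambda\Lambda(C)$, then

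$$
CR_*\ln(1/\Delta)=\lambda^{-3/2}+o(1), \tag{13}
$$

uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

### B. Failure above the threshold

Let $C\in\{C_U,C_T\}$ and $\epsilon=\epsilon_p-\lambda\Lambda(C)$, with $\lambda$ in a fixed compact subset of $(0,1)$. Then

$$
\Delta\asymp(b\ell)^{2/3},\qquad R_*\asymp1/\ell,\qquad b/\Delta\asymp\sqrt\Delta/\ell ,
$$

and $CR_*\ln(1/\Delta)\ge1+c_0$ for a constant $c_0>0$. Fix $\sigma<1$ with $\sigma^3(1+c_0)>1$. Fix $L\ge1$ with $\int_{-L}^L(1+\zeta^2)^{-2}d\zeta>\sigma\pi/2$.

We construct a barrier that the orbit cannot cross. Write $(v')_\pm=\max(\pm v',0)$ and

$$
\Psi(u,J)=\frac b{v(u)}+C\,(v'(u))_-J^2 .
$$

Set $J(u)=0$ for $u\ge Lh$. To the left of $Lh$, solve

$$
J'(u)=-\sigma\,\Psi(u,J(u))/v(u) \tag{14}
$$

until $J$ reaches $3/C$, at a point $u_0$. Put $W=vJ$ for $u\ge u_0$.

**Lemma 5.**

1. The point $u_0$ exists, and $|u_0|=o(1/\ell)$.
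2. Uniformly on $[u_0,2Lh]$, we have $vJ+(v')_+J^2=o(\Psi)$.
3. Uniformly on $(u_0,Lh)$, we have $-W'/W\to\infty$. In particular, $W$ is nonincreasing.

*Proof.* For $|u|\le Lh$, integrating (14) and using (3) gives

$$J(u)\le2R_*+CJ(u)^2\ln\frac{v(-Lh)}\Delta .$$

The logarithm is bounded, so continuity gives $J=O(1/\ell)$ on this interval. The choice of $L$ gives $J(-Lh)\ge\sigma^2R_*$.

For $u<-Lh$ we have $(1/J)'\ge\sigma C|v'|/v$. As long as the solution continues,

$$
0<\frac1{J(u)}\le\frac1{\sigma^2R_*}-\sigma C\ln\frac{v(u)}{v(-Lh)} .
$$

This forces $v(u)=O(\Delta^c)$, where $c=1-1/(\sigma^3(1+c_0))>0$. So $J$ reaches $3/C$ at a point with $|u_0|=O(\Delta^{c/2})$. This proves part 1.

On $[-Lh,2Lh]$, the left side in part 2 is $O(\Delta/\ell+\sqrt\Delta/\ell^2)$, while $\Psi\ge b/v\asymp\sqrt\Delta/\ell$. For $u<-Lh$ we have $(v')_+=0$ and

$$\frac{vJ}\Psi\le\frac v{C|v'|J}=O(|u_0|\ell)=o(1).$$

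This proves part 2.

For $0\le u<Lh$, convexity of $v$ gives

$$
-W'(u)=\sigma b\left(\frac1{v(u)}-v'(u)\int_u^{Lh}v^{-2}\right)\ge\frac{\sigma b}{v(Lh)} .
$$

For $-Lh\le u\le0$ we have $-W'\ge\sigma b/v$. On both intervals $W=O(\Delta/\ell)$, so $-W'/W$ is at least a constant times $\Delta^{-1/2}$. For $u<-Lh$ we have $-W'/W\ge|v'|/v$, which is at least a constant times $1/|u_0|$. This proves part 3. ∎

**Lemma 6.** Let $u\in[u_0,2Lh]$ and $w=W(u)$. Apply rule U if $C=C_U$, and the comparison map if $C=C_T$. Then $u^+\ge u_0$ and $w^+\ge W(u^+)$.

*Proof.* Here $\kappa=1$, $R=J(u)$ and $\xi=o(1)$. Write $\Psi=\Psi(u,J(u))$, which is $o(1)$. By (11) and Lemma 5(2),

$$R^+=J(u)+(1+o(1))\Psi .$$

If $u^+\ge u$, then $J(u^+)\le J(u)\le R^+$, and we are done.

Suppose $u^+<u$. By (10), $J(u)<2/C$ and $u-u^+\le(1+o(1))v(u)$. Put $u_1=\max(u^+,u_0)$ and $I=J(u_1)-J(u)$. On $[u_1,u]$, the function $v$ changes by a factor $1+o(1)$, its derivative changes by $O(v(u))$, and $J\le J(u)+I\le3/C$. Integrating (14) gives

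$$
I\le(\sigma+o(1))\Psi+O\bigl(v(u)J(u)\bigr)+o(I).
$$

By Lemma 5(2), $I\le(\sigma+o(1))\Psi=o(1)$. Hence $J(u_1)<3/C$, so $u^+=u_1>u_0$. Since $\sigma<1$, we also obtain $J(u^+)=J(u)+I\le R^+$. ∎

Consider the set of laws

$$
\Omega=\{(E,w):\ \bar E+u_0\le E\le1,\ \ w\ge W(E-\bar E)\}.
$$

Suppose that every message law lies in $\Omega$, possibly after negation. Then (1) gives $\gamma_i\ge\frac12x_*y_*-o(1)$ uniformly in $i$, which is the desired conclusion.

If a law in $\Omega$ has $u>2Lh$, then

$$f(E)\ge f(\bar E+2Lh)=\bar E+2Lh-O(\Delta)>\bar E+Lh .$$

By (1), every possible successor lies in $\Omega$ up to negation. This also covers the first message, which is a successor of the all-erased law under the constant check rule $0$. It remains to treat laws with $u\in[u_0,2Lh]$.

*Proof of Theorem 2(b).* Construct $\Omega$ with $C=C_T$ and $\lambda=1-\eta$. By Lemma 1, we may assume that $\epsilon$ has exactly this value, that the input law is $(E,W(u))$, and that the check rule is the product. Negating the output if necessary, we may also assume $E^+\le1$.

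Let $\hat u=\hat E-\bar E$. Lemma 6 gives $\hat u\ge u_0$ and $\hat w\ge W(\hat u)$. We claim that

$$W(\hat u+c_1\theta)\le(1-\theta)W(\hat u)\qquad(0\le\theta\le1).$$

For $\theta\le1/2$, this follows from Lemma 5(3) and $e^{-2\theta}\le1-\theta$. For $\theta>1/2$, the left side is zero.

With $\theta$ from Lemma 4, we obtain $u^+\ge\hat u+c_1\theta\ge u_0$ and

$$W(u^+)\le(1-\theta)W(\hat u)\le(1-\theta)\hat w\le w^+ .$$

Thus the successor lies in $\Omega$. ∎

*Proof of Theorem 1(b).* The range $\epsilon\ge\epsilon_p-\frac12\Lambda(C_T)$ is covered by Theorem 2(b). In the remaining range, $\epsilon=\epsilon_p-\lambda\Lambda(C_U)$ with $\lambda$ in a compact subset of $(0,1)$. Construct $\Omega$ with $C=C_U$.

Rule U preserves $E\le1$. Indeed, its mean output is

$$(1-\tilde r)(1-z)^d-(r+\tilde r)(y+z)^d,$$

which is nonnegative when all inputs have nonnegative mean.

Fix a small constant $\bar w>0$. For $W(u)\le w\le\bar w$, both $E^+$ and $w^+$ increase with $w$, by (8). Since $W$ is nonincreasing, Lemma 6 shows that the successor lies in $\Omega$.

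For $w>\bar w$, apply Lemmas 1, 4 and 2 at the law $(E,\bar w)$. They give

$$E^+\ge f(E)+C_T\bar w/2>\bar E+Lh ,$$

so the successor again lies in $\Omega$. ∎

### C. Success below the threshold

*Proof of Theorems 1(a) and 2(a).* Take $C=C_U$ and $C=C_T$, respectively.

**The final phase.** Without faults, both rules fix the origin. Since $f'(0)=0$, (9) shows that the only possibly nonzero entry of their Jacobians there is $\partial_wE^+$. Use the norm $|E|+K_0|w|$ with $K_0$ large. There is then a fixed ball $\mathcal B$ about the origin on which both maps have Lipschitz constant at most $1/2$, for all $\epsilon$ and all small faults.

The faults displace the origin by $O(p+b)$. Hence $\mathcal B$ is invariant, and an orbit in it converges to a fixed point of norm $O(p+b)$. The unanimity decision fails only if some input is wrong or all inputs are erased. At the fixed point this has probability $O(p+b)$. It therefore suffices to show that the orbit enters $\mathcal B$.

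By compactness, we may argue along a sequence of parameters with $p,s,t\to0$ and $\epsilon\to\epsilon_\infty\le\epsilon_*$. If $\epsilon_\infty<\epsilon_*$, the fault-free orbit enters the interior of $\mathcal B$ in finitely many steps. By continuity, so does the orbit of the unanimity decoder.

Assume now that $\epsilon_\infty=\epsilon_*$, so that $\Delta\to0$. The quantity $R_*\ln(1/\Delta)$ decreases with $\Delta$, so (13) gives

$$
CR_*\ln(1/\Delta)\le1-c_0 \tag{15}
$$

for a constant $c_0>0$. In particular, $R_*\to0$ and $b/\Delta\to0$.

Choose a small $\delta>0$ and a large $L$, depending on $c_0$. For Theorem 2(a), switch to rule T at the first iteration with $u_i<-Lh$. This iteration is determined by $\epsilon$ and $Q$. Let $(C_i,\kappa_i)$ be the constants of the rule applied to $(E_i,w_i)$, and write $v_i=v(u_i)$ and $v_i'=v'(u_i)$. Below, implied constants depend on $\delta$ or $L$ only when indicated.

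**Entering the bottleneck.** The fault-free orbit at $\epsilon_*$ decreases to $x_*$. Hence there is a fixed index $i_0$ for which $u_{i_0}$ tends to a limit in $(0,\delta)$. The probability $w_{i_0}$ is a polynomial in the parameters that vanishes when $s=t=0$. Therefore $R_{i_0}=O_\delta(b)=o(R_*)$.

**Crossing it.** Let $i_1$ be the first index after $i_0$ with $u_i<-\delta$ or $R_i>\delta$. For $i_0\le i<i_1$, (10) gives

$$u_i-u_{i+1}=(1+O(\delta))v_i .$$

So $i_1$ is finite. On $[u_{i+1},u_i]$ we have $v=(1+O(\delta))v_i$, and $(v')_-\ge(v_i')_-$ by convexity. Comparing sums over $i_0\le i<i_1$ with integrals gives

$$
\sum v_i=O(\delta),\qquad
\sum\frac{\kappa_ib}{v_i}\le\bigl(1+O(\delta+L^{-3})\bigr)R_*,
$$

$$
\sum C_i(v_i')_-\le(C+O(\delta))\ln(1/\Delta)+O_L(1).
$$

For the switching decoder, we used two facts. The region $u<-Lh$, where $\kappa_i=\kappa_T$, carries a fraction $O(L^{-3})$ of $\int v^{-2}$. The steps before the switch contribute $O_L(1)$ to $\int(v')_-/v$.

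Summing (11) now gives, for $i_0\le j\le i_1$,

$$
R_j\le M+\sum_{i_0\le i<j}\bigl(g_iR_i^2+K_1v_iR_i\bigr).
$$

Here $M=(1+O(\delta+L^{-3}))R_*$, $g_i=(1+O(\delta))C_i(v_i')_-$, and $K_1$ is a constant. Define

$$M_{i_0}=M,\qquad M_{i+1}=M_i+g_iM_i^2+K_1v_iM_i .$$

By induction, $R_j\le M_j$. Also $1/M_{i+1}\ge1/M_i-g_i-K_1v_i/M$. Summing and using (15), we obtain

$$
\frac{R_*}{M_{i_1}}\ge1-O(\delta+L^{-3})-CR_*\ln(1/\Delta)-o(1)\ge\frac{c_0}2 .
$$

Thus $R_{i_1}\to0$. It follows that $u_{i_1}\in[-2\delta,-\delta)$ and $w_{i_1}\to0$.

**Leaving it.** At $\epsilon_*$, the fault-free orbits starting from $(E,0)$ with $E\le x_*-\delta/2$ tend to the origin uniformly. By continuity, the faulty orbit enters $\mathcal B$ within a bounded number of further steps. ∎

As an illustration, take the $(3,6)$ ensemble with $\alpha=10^{-3}$. Solving $C_UR_*\ln(1/\Delta)=1$ and using the linear terms of (4) gives $\epsilon\approx0.360$. The fully expanded expression $\epsilon_p-\Lambda(C_U)$ gives about $0.34$. The value computed in [1] is $0.36207$. We claim no error bound at fixed $\alpha$.

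### D. Fixed points near the threshold

Without faults, the BP threshold is the value of $\epsilon$ at which a failing fixed point first appears. With faults this description is no longer valid.

**Theorem 3.** Fix $0<\lambda_1<\lambda_2$. For sufficiently small faults with $s+t>0$, and every $\epsilon=\epsilon_p-\lambda\Lambda(C_U)$ with $\lambda\in[\lambda_1,\lambda_2]$, the DE map of the unanimity decoder has an asymptotically stable fixed point with $E=x_*+o(1)$ and $w\asymp\Delta$.

*Proof.* We have $\Delta\asymp(b\ell)^{2/3}$, so $b=o(\Delta)$ and $\Delta^2=o(b)$. For $0\le u\le h$, (7) and (8) show that the equation $E^+=E$ has a unique small solution

$$w(u)=(1+o(1))\,v(u)/C_U,$$

which is continuous in $u$. Along this curve,

$$w^+-w=-v'w+(1+o(1))b .$$

This is positive at $u=0$. It is negative at $u=h$, where $v'w\asymp\Delta^{3/2}\asymp b\ell$. Hence there is a fixed point, and at it $w\asymp\Delta$ and $v'\asymp b/\Delta\asymp\sqrt\Delta/\ell$.

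By (8), the Jacobian there is

$$
\begin{pmatrix}
1-v'+O(\Delta)&C_U+o(1)\\
-(2a+o(1))w&1-v'+O(\Delta)
\end{pmatrix}.
$$

Its discriminant is $O(\Delta^2)-(8aC_U+o(1))w<0$. Its determinant is $1-2v'+O(\Delta)<1$. So its eigenvalues are complex conjugates of modulus less than one. ∎

For $\lambda>1$, decoding succeeds by Theorem 1, although this stable failing state exists. The orbit that starts from the received word lies outside its basin of attraction.

## V. Message encoding

A *message code* of length $n\ge2$ consists of an encoder $\phi:\{+1,-1,0\}\to\{0,1\}^n$ and a decoder $\psi:\{0,1\}^n\to\{+1,-1,0\}$ such that $\psi\circ\phi$ is the identity. Each stored bit is flipped independently with probability $\alpha$. The code is *symmetric* if the induced channel $Q$ is symmetric for every $\alpha$.

The code of [1] has even length and a parameter $1\le k\le n/2$. It uses the words $0^n$, $1^n$ and $0^{n/2}1^{n/2}$. Words within distance $k-1$ of the first two are decoded as $+1$ and $-1$, and all others as $0$.

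For integers $1\le k\le D$, put

$$
G_{D,k}(\alpha)=\alpha^k+\bigl(\alpha^{D+1-k}\ln(1/\alpha)\bigr)^{2/3}.
$$

**Theorem 4.** Fix $n$ and $d_v,d_c\ge3$, and let $\alpha\to0$. The following statements hold both for the unanimity decoder and for the optimum over ternary decoders.

- (a) The code of [1] has loss $\asymp G_{n/2,k}(\alpha)$. For small $\alpha$, its unique best parameter is $k=\lceil n/5\rceil$.
- (b) Put $D=\lfloor2n/3\rfloor$. The smallest loss among symmetric message codes of length $n$ is $\asymp G_{D,\lceil2D/5\rceil}(\alpha)$.

*Proof.* If $5k<2D$, then $G_{D,k+1}=o(\alpha^k)=o(G_{D,k})$. If $5k\ge2D$, the second term of $G_{D,k+1}$ dominates both terms of $G_{D,k}$. Hence $k=\lceil2D/5\rceil$ is the unique parameter of smallest order.

For the code of [1], $p\asymp\alpha^k$, $s\asymp\alpha^{n/2+1-k}$ and $t\asymp\alpha^{n+1-k}$. Part (a) follows from (12).

For a general symmetric code, write $p+t\asymp\alpha^i$ and $s+t\asymp\alpha^j$ with integers $i,j\ge1$. The ball of radius $i-1$ about $\phi(+1)$ is decoded as $+1$. Reaching it from either of the other codewords takes at least $j$ flips. The same holds for $\phi(-1)$. So all three pairwise distances are at least $i+j-1$.

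Each coordinate contributes at most $2$ to the sum of the three distances. Therefore $i+j-1\le D$. Since $t=O(b)=o(\Lambda(C))$, (12) gives

$$
\text{loss}\asymp\alpha^i+\bigl(\alpha^j\ln(1/\alpha)\bigr)^{2/3}\ge G_{D,i}(\alpha).
$$

This proves the lower bound in (b).

For the construction, split the coordinates into blocks $A,B,Z$ with $|A|=|B|=\lceil D/2\rceil$. Let $\phi(0)$ be the zero word, and let $\phi(+1)$ and $\phi(-1)$ be the indicators of $A\cup Z$ and $B\cup Z$. The pairwise distances are $2\lceil D/2\rceil$ and $n-\lceil D/2\rceil$, and both are at least $D$.

Take $k=\lceil2D/5\rceil$. The balls of radius $k-1$ about $\phi(\pm1)$ are disjoint and do not contain $\phi(0)$. Decode them as $\pm1$, and all other words as $0$. Exchanging $A$ and $B$ shows that the code is symmetric. It has $p=O(\alpha^k)$ and $s+t=O(\alpha^{D+1-k})$, so (12) completes the proof. ∎

For $n=2,4,8$, part (a) gives $k=1,1,2$. These are the values selected numerically in [1]. By part (b), three flip-flops suffice for a loss of order $\alpha$, and six for a loss of order $\alpha^2$. The code of [1] needs four and eight, respectively.

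## VI. Conclusion

For regular ensembles with both degrees at least three, we determined the leading term of the DE threshold loss under small symmetric faults. Faults that only erase messages cost a linear term. Faults that create wrong messages at rate $b$ cost an explicit multiple of $(b\ln(1/b))^{2/3}$. Within the class of symmetric ternary decoders with memoryless nodes, the rules can improve the constant but not the order. The different costs of the two kinds of fault determine the best symmetric message encoding.

The analysis does not describe the transition window of width $o(\Lambda)$, and it does not assert that DE converges on the failing side. Finite block lengths, larger message alphabets and nodes with memory are not covered.

## References

[1] H. Mori and T. Wadayama, "Performance analysis based on density evolution on fault erasure belief propagation decoder," arXiv:1601.07239, 2016.

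[2] L. R. Varshney, "Performance of LDPC codes under faulty iterative decoding," *IEEE Trans. Inf. Theory*, vol. 57, pp. 4427–4444, 2011.

[3] C. L. Kameni Ngassa, V. Savin, E. Dupraz and D. Declercq, "Density evolution and functional threshold for the noisy min-sum decoder," arXiv:1405.6594, 2014.

[4] E. Dupraz, D. Declercq, B. Vasić and V. Savin, "Analysis and design of finite alphabet iterative decoders robust to faulty hardware," arXiv:1410.2291, 2014.

[5] L. Chang, A. Chatterjee and L. R. Varshney, "Performance of LDPC decoders with missing connections," arXiv:1605.00317, 2016.

[6] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, pp. 599–618, 2001.

[7] M. Mitzenmacher, "A note on low density parity check codes for erasures and errors," SRC Technical Note 1998-017, 1998.

[8] E. Ben Yacoub, F. Steiner, B. Matuz and G. Liva, "Protograph-based LDPC code design for ternary message passing decoding," arXiv:1809.10910, 2018.

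[9] V. Jain, F. Koehler, J. Liu and E. Mossel, "Accuracy-memory tradeoffs and phase transitions in belief propagation," arXiv:1905.10031, 2019.

[10] C. Roth, C. Benkeser, C. Studer, G. Karakonstantis and A. Burg, "Data mapping for unreliable memories," arXiv:1212.4950, 2012.

[11] C. Kuehn, "Scaling of saddle-node bifurcations: degeneracies and rapid quantitative changes," arXiv:0807.1546, 2008.
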